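# How Nearly Positive Can an Orthogonal-Series Delta Sequence Be?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Delta-sequence estimators of conditional *U*-statistics use nonnegative Lipschitz kernels, and orthogonal series are a standard example of a delta sequence. On a connected space, however, a continuous orthogonal-series kernel that reproduces constants and has rank at least two must change sign. We ask how small its negative part can be. For every probability measure of full support on an infinite separable metric space, we construct an orthonormal basis of Lipschitz functions whose Lebesgue constants tend to one. On the circle with Lebesgue measure, we find the price in smoothness. For large $\rho$, the least basis constant of an orthonormal trigonometric Schauder basis with $\deg e_m\le\rho m$ exceeds one by an amount of exact order $(\log\rho)/\rho$. For a single orthogonal projection reproducing constants, the order is $1/\rho$. Allowing a larger degree ratio, we also obtain nearly positive series with every order of approximation. We apply the results to conditional *U*-statistics with bounded kernels.

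**Keywords:** delta sequences; orthogonal series; Lebesgue constants; polynomial Schauder bases; conditional *U*-statistics

**MSC:** 42C05; 41A44; 46B15; 62G08

## 1. Introduction

Delta sequences give a common treatment of kernel, histogram and orthogonal-series estimators [1]. Bouzebda, Nezzal and Zari [2] used them to extend the conditional *U*-statistics of Stute [3] to covariates in a Banach space. Their Definition 1 asks for kernels that are nonnegative, asymptotically normalized, Lipschitz and concentrated near the diagonal. Their Example 3 proposes the kernels
$$K_m(x,y)=\sum_{p=1}^m e_p(x)e_p(y)$$
of an orthonormal system.

These requirements conflict. A nonnegative orthogonal projection that fixes constants is a conditional expectation [4], so $K_m$ is then a histogram kernel, which cannot be continuous on a connected space unless $m=1$. This raises the question studied here: *how nearly nonnegative can the kernels of a smooth orthogonal series be, and what does near-positivity cost in smoothness?* The natural measure of the defect is $\Lambda_m-1$, where $\Lambda_m$ is the Lebesgue constant. The question matters particularly for *U*-statistics of order $k$, whose product kernel has Lebesgue constant $\Lambda_m^k$.

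Earlier work mainly concerns boundedness of $\Lambda_m$. Franklin [5] constructed an orthonormal Schauder basis of $C[0,1]$, and its Lebesgue constant is $2+(2-\sqrt3)^2$ [6]. Auscher and Hytönen [7] constructed Hölder orthonormal wavelets for doubling measures. On the circle, Privalov [8] showed that the degrees of a polynomial basis must exceed those of the trigonometric system by a fixed factor. Lorentz and Sahakian [9] showed that any factor larger than one is attained by an orthonormal basis. The Lebesgue constants of such bases are estimated in [10,11]. For wavelets, Walter and Shen [12] restore positivity by summability methods, which give up the projection property.

The closest sharp result is due to Wu [13]. A spectral operator of bandwidth $\rho L$ that reproduces all frequencies up to $L$ has least possible excess norm of order $\rho^{-2}$. These operators are not required to be projections. We show that the corresponding order is $\rho^{-1}$ for one orthogonal projection that reproduces constants, where $\rho$ is now the ratio of degree to rank. Our main result is that it is $\rho^{-1}\log\rho$ for an orthogonal series. To our knowledge, the regime $\Lambda_m\approx1$ has not previously been quantified for smooth orthonormal bases.

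The logarithm comes from the nesting of the partial sums. A nearly positive projection resembles a histogram whose cells are joined by short ramps. Each doubling of $m$ creates new ramps of total length about $1/\rho$. The old ramps must still be reproduced, and they cannot be resolved into cells of their own for about $\log\rho$ further doublings. The matching construction divides the circle into about $\log\rho$ segments and refines them in turn.

The paper is organized as follows. Section 2 introduces the estimator and the conditions. Section 3 states the main results, and Section 4 applies them to conditional *U*-statistics. Section 5 contains concluding remarks. All proofs are in Section 6, and the quoted results are in Appendix A.

## 2. Preliminaries and Estimation Procedure

Let $(\mathcal X,d)$ be a separable metric space and $\mu$ a Borel probability measure of full support. All functions are real. For an orthonormal sequence $(e_p)$ of bounded continuous functions, put $V_m=\operatorname{span}(e_1,\dots,e_m)$ and
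$$P_mg(x)=\int K_m(x,y)g(y)\,\mu(dy),\qquad \Lambda_m=\sup_x\int|K_m(x,y)|\,\mu(dy).$$
If $P_m1=1$, then $\sup_x\int K_m^-(x,y)\,\mu(dy)=(\Lambda_m-1)/2$, where $K_m^-$ is the negative part. If $(e_p)$ is a Schauder basis of $C(\mathcal X)$ with $\mathcal X$ compact, its basis constant is $\sup_m\Lambda_m$.

Let $(X_i,Y_i)$ be independent copies of $(X,Y)$, with $X\in\mathcal X$, and let $\varphi$ be a bounded measurable function of $k$ responses. The regression function
$$r^{(k)}(\varphi,\mathbf x)=\mathbb E\big(\varphi(Y_1,\dots,Y_k)\mid (X_1,\dots,X_k)=\mathbf x\big)$$
is estimated in [2] by $\widehat r_n^{(k)}(\varphi,\mathbf x)=u_n(\varphi,\mathbf x)/u_n(1,\mathbf x)$. For an orthogonal series,
$$u_n(\varphi,\mathbf x)=\frac{(n-k)!}{n!}\sum_{i_1,\dots,i_k\text{ distinct}}\varphi(Y_{i_1},\dots,Y_{i_k})\prod_{j=1}^kK_m(x_j,X_{i_j}),\qquad m=m_n.$$
The convention used when the denominator vanishes will play no role.

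**Remark 1.** The obstruction to exact positivity is elementary. If $e_1=1$, every $g\in V_m$ satisfies
$$\iint K_m(x,y)(g(x)-g(y))^2\,\mu(dx)\mu(dy)=0.$$
Since $K_m(x,x)\ge1$, the inequality $K_m\ge0$ forces $g$ to be locally constant.

### 2.1. Conditions and Comments

Write $\mathbb T=\mathbb R/\mathbb Z$, always with Lebesgue measure, and let $\mathcal T_\nu$ be the trigonometric polynomials of degree at most $\nu$. Our lower bound uses two conditions.

**(A.1)** $\|P_m1-1\|_\infty\to0$.

**(A.2)** For all sufficiently large $m$ and all $g\in V_m$, $\ \operatorname{Lip}(g)\le\rho m\|g\|_\infty$.

Condition (A.1) is the normalization (C.1) of [2] with infinite radius. It holds for every orthonormal Schauder basis of $C(\mathbb T)$.

Condition (A.2) is an integrated form of the Lipschitz condition (C.3) of [2]. Up to the factor $\Lambda_m$, it says that
$$\int|K_m(x,y)-K_m(x',y)|\,dy\le\rho m\,d(x,x').$$
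If $\deg e_m\le\rho m$ for all $m$, Bernstein's inequality gives (A.2) with $2\pi\rho$ in place of $\rho$.

Throughout, $c$, $C$ and $\rho_0$ are positive absolute constants, whose values may change between occurrences.

## 3. Main Results

### 3.1. Asymptotic Positivity on General Spaces

The first result needs no doubling or compactness assumption on $\mathcal X$. It covers, for example, Wiener measure.

**Theorem 1.** *Let $\mathcal X$ be an infinite separable metric space, $\mu$ a Borel probability measure of full support, and $\varepsilon>0$. Then $L^2(\mu)$ has an orthonormal basis of bounded Lipschitz functions, with $e_1=1$, such that*
$$\sup_m\Lambda_m\le1+\varepsilon,\qquad \Lambda_m\to1,$$
*and, for every compact $S\subset\mathcal X$,*
$$\sup_{x\in S}\int|K_m(x,y)|\min\{1,d(x,y)\}\,\mu(dy)\to0.\tag{1}$$

### 3.2. The Sharp Price of Smoothness on the Circle

**Theorem 2.** *Let $\rho\ge\rho_0$.*

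*(i) Every orthonormal sequence of Lipschitz functions on $\mathbb T$ satisfying (A.1) and (A.2) has*
$$\limsup_{m\to\infty}\Lambda_m\ge1+c\,\frac{\log\rho}{\rho}.$$

*(ii) There is an orthonormal Schauder basis of $C(\mathbb T)$ with $e_1=1$, $e_m\in\mathcal T_{\rho m}$ for all $m$, and*
$$\sup_m\Lambda_m\le1+C\,\frac{\log\rho}{\rho}.$$

**Corollary 1.** *For $\rho\ge\rho_0$, let $\Lambda(\rho)$ be the infimum of the basis constants of the orthonormal Schauder bases of $C(\mathbb T)$ with $e_m\in\mathcal T_{\rho m}$ for all $m$. Then $\Lambda(\rho)-1\asymp(\log\rho)/\rho$.*

In particular, for large $k$, keeping the product kernels of order $k$ bounded by $2$ in $L^1$ requires a degree ratio of exact order $k\log k$. The next result shows that the logarithm is absent for a single kernel.

**Proposition 1.** *Let $\rho\ge\rho_0$ and $m\ge2$. Among the $m$-dimensional subspaces of $\mathcal T_{\rho m}$ that contain the constants, the least Lebesgue constant of the orthogonal projection lies between $1+c/\rho$ and $1+C/\rho$.*

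### 3.3. Near-Positivity with Every Order of Approximation

**Theorem 3.** *For $0<\varepsilon\le1$, there is an orthonormal Schauder basis of $C(\mathbb T)$ with $e_1=1$, $\sup_m\Lambda_m\le1+\varepsilon$, and*
$$\mathcal T_{c\varepsilon^4m}\subset V_m\subset\mathcal T_{C\varepsilon^{-4}m}\qquad\text{for all }m.$$

## 4. Application to Conditional *U*-Statistics

Put $s_m=\sup|K_m|$ and $L_m=\sup_y\operatorname{Lip}K_m(\cdot,y)$. As in [2], let $S$ be a compact set whose covering numbers grow at most polynomially in the inverse radius.

**Corollary 2.** *Suppose that $\varphi$ is bounded, that $r^{(k)}(\varphi,\cdot)$ is bounded and continuous, and that $X$ has a bounded continuous $\mu$-density $f$ that is positive on $S$. Let $m=m_n\to\infty$, with $s_m^k\log n/n\to0$ and $L_m$ bounded by a power of $n$.*

*(i) For the basis of Theorem 1, $\sup_{S^k}|\widehat r_n^{(k)}-r^{(k)}|\to0$ almost completely.*

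*(ii) Let $\mathcal X=S=\mathbb T$, and let $f$ and $r^{(k)}(\varphi,\cdot)$ be of Hölder class $C^\alpha$ for some $\alpha>0$. For the basis of Theorem 3, we have $s_m=O(m)$, $L_m=O(m^2)$ and*
$$\sup_{\mathbb T^k}|\widehat r_n^{(k)}-r^{(k)}|=O(m^{-\alpha})+O_{a.co}\Big(\sqrt{m^k\log n/n}\Big).$$

*(iii) In both cases, almost surely and uniformly on $S^k$, the total negative weight that the estimator gives to the values of $\varphi$ is at most*
$$\tfrac12(\Lambda_m^k-1)\big(\|f\|_\infty/\inf\nolimits_Sf\big)^k+o(1).$$

The basis in (ii) does not depend on $\alpha$. For $k=1$, the usual choice of $m$ gives the classical rate $(\log n/n)^{\alpha/(2\alpha+1)}$, with an arbitrarily small amount of negative weight. We do not claim that the stochastic term is optimal for $k\ge2$.

## 5. Concluding Remarks

A Lipschitz orthogonal series can be asymptotically positive on any of the spaces considered here, and on the circle the cost of near-positivity is determined up to absolute constants. Three limitations remain. Theorem 1 gives no growth bounds for $s_m$ or $L_m$, and its concentration property is integrated rather than pointwise. The sharp law is proved only on the circle. Finally, we do not know whether the degree ratio $\varepsilon^{-4}$ in Theorem 3 can be lowered to $\varepsilon^{-1}\log(1/\varepsilon)$, the limit imposed by Theorem 2.

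## 6. Mathematical Development

For an operator $T$, let $\|T\|$ be the larger of its norms on $L^1(\mu)$ and $L^\infty(\mu)$. All our operators are multiples of the identity plus integral operators with bounded kernels. For them, this norm is submultiplicative, invariant under adjoints, and at least the $L^2$ norm.

A *projection* means an orthogonal projection onto a finite-dimensional space of bounded functions, so its norm is its Lebesgue constant. Projections at distance less than one have the same rank. A *chain* is a sequence of projections $R_0,\dots,R_q$, with $q\ge0$, whose ranges are nested and gain one dimension at each step.

### 6.1. Assembling an Orthogonal Series

We begin with a standard perturbation fact.

**Lemma 1.** *Let $P$ be a projection with $\|P\|\le2$. Suppose that $T=TP$ and $\|T-P\|\le\eta$, with $\eta$ below an absolute constant. Then the projection $P'$ onto the range of $T$ satisfies $\|P'-P\|\le C\eta$.*

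**Proof.** The operator $G=T^*T+I-P$ satisfies $\|G-I\|\le4\eta+\eta^2$, and $P'=TG^{-1}T^*$. Expand $G^{-1}$ in a Neumann series. □

A *$\theta$-partition* is a finite family of functions $\chi_i\ge0$ such that
$$\sum_i\chi_i=1,\qquad w_i:=\int\chi_i\,d\mu>0,\qquad\int\chi_i(1-\chi_i)\,d\mu\le\theta w_i.$$
Partitions of unity are a classical source of non-orthogonal contractive projections [14]. The last condition controls the orthogonal projection.

**Lemma 2.** *If $\theta\le1/4$, a $\theta$-partition is linearly independent, and the projection $\Pi$ onto its span has $\|\Pi\|\le1+4\theta$. Moreover, $\sum w_i|a_i|\le2\|\sum a_i\chi_i\|_1$.*

**Proof.** Put $Ba=\sum a_i\chi_i$ and $(Ag)_i=w_i^{-1}\int g\chi_i\,d\mu$. These maps are contractions between $\ell^\infty$ and $L^\infty$, and between $\ell^1(w)$ and $L^1$. The matrix $G=AB$ is stochastic, has diagonal entries at least $1-\theta$, and satisfies $w_iG_{ij}=w_jG_{ji}$. Thus $I-G$ has norm at most $2\theta$ on both sequence spaces. The claims follow from $\Pi=BG^{-1}A$ and $a=G^{-1}ABa$. □

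**Lemma 3.** *Let $(\chi_i)$ be a $\theta$-partition with $\theta\le1/8$. Let $p_{ai}\ge0$ satisfy $\sum_ap_{ai}=1$ for each $i$. Suppose that, for each $a$, some $p_{ai}$ equals one and*
$$\sum_ip_{ai}(1-p_{ai})w_i\le\theta\sum_{i:\,p_{ai}=1}w_i.\tag{2}$$
*Then there is a chain with norms at most $1+8\theta$ from the span of the functions $\sum_ip_{ai}\chi_i$ to the span of all the $\chi_i$.*

**Proof.** Call $i$ pure if some $p_{ai}$ equals one. For each $a$, reserve one index with $p_{ai}=1$. List the remaining indices, with the non-pure ones first. For an initial segment $E$ of the list, consider the family
$$\chi_i\quad(i\in E),\qquad \psi_a^E=\sum_{i\notin E}p_{ai}\chi_i\quad(\text{all }a).$$
Since $1-\psi_a^E\le1-p_{ai}\chi_i\le(1-\chi_i)+(1-p_{ai})$ for $i\notin E$,
$$\int\psi_a^E(1-\psi_a^E)\,d\mu\le\theta\int\psi_a^E\,d\mu+\sum_{i\notin E}p_{ai}(1-p_{ai})w_i.$$
If $E$ contains all non-pure indices, the last sum vanishes. Otherwise $E$ contains no pure index, and (2) bounds the sum by $\theta\int\psi_a^E\,d\mu$. Each family is therefore a $2\theta$-partition. Their spans increase with $E$, and Lemma 2 gives their dimensions and the norm bound. □

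The next proposition turns approximately nested spaces into an orthogonal series, without accumulating errors.

**Proposition 2.** *Let $U_0,U_1,\dots$ be spaces of bounded continuous functions, with finite dimensions $d_t$ and projections $Q_t$, where $U_0$ consists of the constants. Let $\eta_0=0$, and let $\eta_1,\eta_2,\dots$ lie below a sufficiently small absolute constant. Suppose that, for each $t\ge1$:*

*(a) $\sum_{s<t}\|(I-Q_t)Q_s\|\le\eta_t$;*

*(b) there is a chain $R_0,\dots,R_q$ with $\|R_l\|\le1+\eta_t$, $\|R_0-Q_{t-1}\|\le\eta_t$ and $\|R_q-Q_t\|\le\eta_t$.*

*Then there is an orthonormal system with $e_1=1$ and $\|P_{d_t}-Q_t\|\le C\eta_t$ such that*
$$e_m\in U_t,\qquad\Lambda_m\le1+C(\eta_{t-1}+\eta_t)\qquad(d_{t-1}<m\le d_t).$$

**Proof.** Suppose that the system has been constructed up to $d_{t-1}$, with $\|P_{d_s}\|\le2$ for $s<t$. Write
$$P:=P_{d_{t-1}}=\sum_{s<t}(P_{d_s}-P_{d_{s-1}}),\qquad P_{d_{-1}}:=0.$$
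The term with index $s$ has range in $U_s$ and norm at most $4$. Hence (a) gives $\|(I-Q_t)P\|\le4\eta_t$. By Lemma 1, the projection $P'$ onto the range of $Q_tP$ satisfies
$$\|P'-P\|\le C\eta_t.\tag{3}$$
This constant uses the earlier stages only through the bounds $\|P_{d_s}\|\le2$.

It follows that $\|P'-R_0\|\le C(\eta_{t-1}+\eta_t)$. Set
$$T_l=\big(Q_t(I-R_0)+P'R_0\big)R_l,$$
so that
$$T_l-R_l=(Q_t-R_q)(R_l-R_0)+(P'-R_0)R_0.$$
By Lemma 1, the projection $R_l'$ onto the range of $T_l$ is within $C(\eta_{t-1}+\eta_t)$ of $R_l$. These ranges are nested and lie in $U_t$. Comparing ranks shows that they form a chain with $R_0'=P'$ and $R_q'=Q_t$.

For $1\le l\le q$, let $e_{d_{t-1}+l}$ be a unit vector in the range of $R_l'-R_{l-1}'$. It belongs to $U_t$ and is orthogonal to the range of $Q_tP$, so it is orthogonal to the range of $P$. Thus
$$P_{d_{t-1}+l}=R_l'+(P-P').$$
Together with (3), this gives all the stated bounds, and also $\|P_{d_t}\|\le2$. □

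### 6.2. General Spaces

**Proof of Theorem 1.** Call a finite partition of unity by nonnegative Lipschitz functions *$\theta$-sharp* if each member satisfies $\mu(\chi_i=1)>0$ and $\mu(0<\chi_i<1)\le\theta\mu(\chi_i=1)$. Such a family is a $\theta$-partition.

*Step 1: sharp partitions.* Let $\Phi$ be a bounded Lipschitz map from $\mathcal X$ to a Euclidean space, and let $\beta,\theta>0$. We construct a $\theta$-sharp partition such that $\Phi$ oscillates by at most $\beta$ on each set $\{\chi_i>0\}$.

Take a finite $\beta/8$-net $(v_i)$ of distinct points of $\Phi(\mathcal X)$, and put $F_i=|\Phi-v_i|+r_i$. Choose $r_i\in[0,\beta/8]$, smaller than all distances between net points, so that $\mu(F_i=F_j)=0$ for $i\ne j$. This is possible because a real random variable has at most countably many atoms. For $0<\sigma\le\beta/8$, define
$$\chi_i=\frac{(\sigma-F_i+\min_jF_j)_+}{\sum_l(\sigma-F_l+\min_jF_j)_+}.$$
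The denominator is at least $\sigma$, so $\chi_i$ is Lipschitz. On $\{\chi_i>0\}$ we have $|\Phi-v_i|\le3\beta/8$.

As $\sigma\downarrow0$, the set $\{\chi_i=1\}$ increases to $\{F_i<F_j\text{ for all }j\ne i\}$. This set is open and nonempty, so it has positive measure. The set $\{0<\chi_i<1\}$ lies in $\bigcup_{j\ne i}\{|F_i-F_j|<\sigma\}$, whose measure tends to zero. A small $\sigma$ therefore works.

*Step 2: induction.* Fix a dense sequence of distinct points $z_j$. Put $g_j=\min\{1,d(\cdot,z_j)\}$ and $\theta_t=2^{-t}\theta_0$, with $\theta_0$ small. Start from the partition $\{1\}$.

Suppose that each $U_s$, $s<t$, is spanned by a $\theta_s$-sharp partition, and let $(\psi_a)$ be the one for $U_{t-1}$. Let $\Phi$ list the members of all these partitions together with $g_1,\dots,g_t$. Apply Step 1 with $\theta_t$ and some $\beta<1/t$, and let $U_t$ be the span of the resulting $\chi_i$.

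Each set $\{\chi_i>0\}$ meets at most one set $\{\psi_a=1\}$. Choose $x_i\in\{\chi_i>0\}$, in that intersection when there is one, and put $p_{ai}=\psi_a(x_i)$. Then
$$\sum_{i:\,p_{ai}=1}w_i\ge\mu(\psi_a=1),$$
$$\sum_ip_{ai}(1-p_{ai})w_i\le\int\psi_a(1-\psi_a)\,d\mu+\beta\le\tfrac14\theta_{t-1}\mu(\psi_a=1)+\beta.$$
For small $\beta$, Lemma 3 gives a chain ending at $Q_t$, with norms at most $1+8\theta_{t-1}$.

The interpolation map $\mathcal Ig=\sum g(x_i)\chi_i$ changes each coordinate of $\Phi$ by at most $\beta$. Hence the kernel of $\mathcal IQ_s-Q_s$ is uniformly $O(\beta)$ for $s<t$, with a constant depending only on the earlier stages. This gives $\|(I-Q_t)Q_s\|=O(\beta)$. By Lemma 1 it also gives $\|R_0-Q_{t-1}\|=O(\beta)$. For small $\beta$, conditions (a) and (b) hold with $\eta_t=8\theta_{t-1}$.

*Step 3: convergence.* Any fixed finite collection of the $z_j$ eventually has at most one point in each set $\{\chi_i>0\}$, so $d_t\to\infty$. Proposition 2 gives an infinite orthonormal sequence of bounded Lipschitz functions with $\Lambda_m\to1$. For small $\theta_0$, it has $\sup_m\Lambda_m\le\min\{2,1+\varepsilon\}$.

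For $t\ge j$, we have $\|g_j-P_{d_t}g_j\|_\infty\le3/t+C\eta_t$. Since $I-P_m=(I-P_m)(I-P_{d_t})$ for $m\ge d_t$, it follows that $P_mg_j\to g_j$ uniformly. If $d(x,z_j)\le r$, then
$$\int|K_m(x,y)|\min\{1,d(x,y)\}\,\mu(dy)\le r\Lambda_m+P_mg_j(x)+(\Lambda_m-1)\le3r+o(1),$$
uniformly in such $x$. Finitely many of these balls cover $S$, which proves (1).

Consequently, $P_mg\to g$ pointwise and boundedly for every bounded continuous $g$. Such functions are dense in $L^2(\mu)$, so the sequence is complete. □

### 6.3. Constructions on the Circle

Fix a small $\theta>0$ and put $J=\lceil3\log_2(1/\theta)\rceil$. Let $\kappa$ be the probability density proportional to $(\sin\pi x/\pi x)^4$. Its Fourier transform is supported in $[-2,2]$.

Let $H$ be the distribution function of the density $\theta^{-1}\kappa(x/\theta)$, and let $h$ be that of the same law conditioned on $[-1/4,1/4]$. Since $\kappa(x)\le C(1+|x|)^{-4}$,
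$$\operatorname{Lip}(h)\le C/\theta,\qquad\int_{\mathbb R}h(1-h)\le C\theta,\qquad|H(x)-h(x)|\le\frac{C\theta^3}{(1+|x|)^3}.\tag{4}$$

A *tiling* $\mathcal J$ is either empty or a finite family of at least two disjoint open arcs, called tiles, having at most $J$ distinct lengths. A tile $\tau$ has center $c_\tau$ and length $\ell_\tau$. The components of the complement of the tiles are the *nodes*.

Let $W(\mathcal J)$ consist of the continuous functions that are constant on each node and have the form
$$\text{constant}+j_\tau h\big((x-c_\tau)/\ell_\tau\big)$$
on each tile. Let $\Pi(\mathcal J)$ be the projection onto this space. Write $\chi_i$ for the element that equals one on node $i$ and zero on the other nodes. If $\tau$ and $\tau'$ adjoin node $i$, then $w_i\ge(\ell_\tau+\ell_{\tau'})/2$. By (4), the $\chi_i$ form a $C\theta$-partition. Using Lemma 2, we obtain for $g\in W(\mathcal J)$
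$$\max_\tau|j_\tau|\le2\|g\|_\infty,\qquad\sum_\tau|j_\tau|\ell_\tau\le4\|g\|_1.\tag{5}$$

We pass to polynomials by replacing $h$ with $H$:
$$\mathcal Lg(x)=g(x)+\sum_\tau j_\tau\sum_{z\in\mathbb Z}(H-h)\Big(\frac{x+z-c_\tau}{\ell_\tau}\Big).$$
Put $U(\mathcal J)=\mathcal LW(\mathcal J)$, and let $Q(\mathcal J)$ be its projection.

We say that $\mathcal J'$ *refines* $\mathcal J$ if each tile of $\mathcal J$ is either retained or divided into at least $\theta^{-3}$ equal tiles, and all other tiles of $\mathcal J'$ lie in nodes of $\mathcal J$.

**Lemma 4.** *For $\theta$ below an absolute constant, the following statements hold.*

*(i) $U(\mathcal J)$ contains the constants and has dimension $\max\{1,\#\mathcal J\}$. If $\mathcal J\neq\emptyset$, it lies in $\mathcal T_{2/(\theta\min\ell_\tau)}$. Moreover, $\|\Pi(\mathcal J)\|\le1+C\theta$ and $\|Q(\mathcal J)-\Pi(\mathcal J)\|\le C\theta^2$.*

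*(ii) If all nodes are points, then $\|g-Q(\mathcal J)g\|_p\le C\max_\tau\ell_\tau\,\|g'\|_p$ for $g\in C^1(\mathbb T)$ and $p\in\{1,\infty\}$.*

*(iii) If $\mathcal J'$ refines $\mathcal J$, there is a chain with norms at most $1+C\theta$ whose ends are within $C\theta^2$ of $Q(\mathcal J)$ and $Q(\mathcal J')$. In particular, $\|(I-Q(\mathcal J'))Q(\mathcal J)\|\le C\theta^2$.*

**Proof.** (i) The derivative of $\mathcal Lg$ is a linear combination of periodizations of $\kappa((x-c_\tau)/(\theta\ell_\tau))$. This gives the degree bound. The centers of the tiles of any one length $\ell$ are $\ell$-separated, so (4) gives
$$\|\mathcal Lg-g\|_\infty\le CJ\theta^3\max_\tau|j_\tau|,\qquad\|\mathcal Lg-g\|_1\le C\theta^3\sum_\tau|j_\tau|\ell_\tau.\tag{6}$$
Since $J\theta\le C$, the remaining claims follow from (5), Lemma 2, and Lemma 1 applied to $\mathcal L\Pi(\mathcal J)$.

(ii) Let $\tilde g\in W(\mathcal J)$ interpolate $g$ at the nodes. On a tile $\tau$, both $|g-\tilde g|$ and the increment $|j_\tau|$ of $\tilde g$ are at most $\int_\tau|g'|$. By (6), the claimed bound holds for $g-\mathcal L\tilde g$. Now apply $I-Q(\mathcal J)$.

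(iii) Each $g\in W(\mathcal J)$ is constant on the nodes of $\mathcal J'$. Let $\mathcal Ig\in W(\mathcal J')$ be its interpolant. The two functions agree outside the divided tiles. On a divided tile $\tau$, (4) gives $|g-\mathcal Ig|\le C\theta^2|j_\tau|$. By (5) and Lemma 1, the projection $R_0$ onto $\mathcal IW(\mathcal J)$ is within $C\theta^2$ of $\Pi(\mathcal J)$.

Let $p_{ai}$ be the value, at node $i$ of $\mathcal J'$, of the partition function attached to node $a$ of $\mathcal J$. It equals one for every new node contained in node $a$. It can lie strictly between zero and one only at the division points of a tile $\tau$ adjoining $a$.

If $\tau$ is divided into $M_\tau$ parts, each of these points has weight $w_i=\ell_\tau/M_\tau$. Their contribution to the left side of (2) is a Riemann sum of $h(1-h)$, a function of total variation $1/2$. It is therefore at most $\ell_\tau(C\theta+1/M_\tau)\le C\theta\ell_\tau$. The division points in the quarter of $\tau$ next to $a$ have $p_{ai}=1$ and total weight at least $\ell_\tau/8$.

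Thus Lemma 3 applies with parameter $C\theta$ and gives a chain from $R_0$ to $\Pi(\mathcal J')$. Part (i) and the identity $(I-\Pi(\mathcal J'))R_0=0$ finish the proof. □

**Proof of Theorem 2(ii).** Divide $\mathbb T$ into $J$ equal segments, indexed modulo $J$. Let $\mathcal J_0=\emptyset$. Obtain $\mathcal J_t$ from $\mathcal J_{t-1}$ by discarding the tiles in segment $t$ and dividing that segment into $2^t$ equal tiles.

A segment is revisited every $J$ steps, and $2^J\ge\theta^{-3}$. Hence $\mathcal J_t$ refines $\mathcal J_s$ whenever $s<t$. The spaces $U_t=U(\mathcal J_t)$ satisfy
$$d_t\ge2^t,\qquad U_t\subset\mathcal T_{2^{t+1}J/\theta}.\tag{7}$$

Lemma 4(iii) gives condition (b) of Proposition 2 with $\eta_t=C\theta$. It also shows that the terms in (a) with $s\ge t-2J$ contribute at most $CJ\theta^2\le C\theta$.

If $s<t-2J$, every segment has been visited, and the tiles of $\mathcal J_t$ have length at most $2^{J-t}/J$. Lemma 4(ii), Bernstein's inequality and (7) give
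$$\|(I-Q_t)Q_s\|\le C\,2^{J+s-t}/\theta.$$
These terms sum to at most $C2^{-J}/\theta\le C\theta^2$, so (a) holds too.

Proposition 2 yields an orthonormal sequence with $\sup_m\Lambda_m\le1+C\theta$. If $d_{t-1}<m\le d_t$, then $m>2^{t-1}$, so $\deg e_m\le4Jm/\theta$. Take $\theta=24(\log\rho)/\rho$. For large $\rho$ we have $J\le6\log\rho$, and hence $\deg e_m\le\rho m$.

Finally, Lemma 4(ii) implies that $Q_tg\to g$ uniformly for every continuous $g$. Since $\|P_{d_t}-Q_t\|\le1/2$, every such $g$ is at distance at most $\|g\|_\infty/2$ from the closed span of the $e_m$. By Riesz's lemma, that span is $C(\mathbb T)$. The partial-sum projections are uniformly bounded, so the sequence is a Schauder basis. □

**Proof of Theorem 3.** Put $M=2^J$, so that $\theta^{-3}\le M\le2\theta^{-3}$. Let $\mathcal J_0=\emptyset$ and, for $t\ge1$, let $\mathcal J_t$ be the division of $\mathbb T$ by the multiples of $M^{-t}$.

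Let $\Gamma_t$ be the de la Vallée Poussin operator of Lemma A3 with $\nu=\lfloor\theta M^t\rfloor$, and set $E_t=(I-Q(\mathcal J_t))\Gamma_t$. Lemma 4(ii) and Bernstein's inequality give $\|E_t\|\le C\theta$. Let $U_0$ be the constants and
$$U_t=(I-E_t)^{-1}U(\mathcal J_t).$$
By Lemma 1, $\|Q_t-Q(\mathcal J_t)\|\le C\theta$. Condition (b) therefore holds with $\eta_t=C\theta$.

If $g\in\mathcal T_{\theta M^t}$, then $(I-E_t)g=Q(\mathcal J_t)g$, so $g\in U_t$. Conversely, every $g\in U_t$ equals $(I-E_t)g+E_tg$, and so belongs to $U(\mathcal J_t)+\mathcal T_{2\theta M^t}$. Hence
$$\mathcal T_{\theta M^t}\subset U_t\subset\mathcal T_{2M^t/\theta}.$$
Since $M\ge2\theta^{-2}$, these spaces are nested, and the sum in (a) vanishes.

Proposition 2 gives $\sup_m\Lambda_m\le1+C\theta$. Comparing dimensions gives $V_{M^t}=U_t$. For $M^{t-1}<m\le M^t$, it follows that
$$\mathcal T_{\theta m/M}\subset V_m\subset\mathcal T_{2Mm/\theta}.$$
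In particular, the span is dense in $C(\mathbb T)$. Take $\theta=c\varepsilon$. □

### 6.4. Lower Bounds

We write $|A|$ for Lebesgue measure and put $\gamma=10^{-4}$. The next lemma starts from Zippin's qualitative theorem (Lemma A1) and extracts bounds that are linear in $\varepsilon$. The identity $P(PF-F)=0$ used in its proof is a familiar device for positive projections [15]; see [16] for approximately idempotent maps.

**Lemma 5.** *There is $\varepsilon_0\in(0,\gamma]$ with the following property. Let $V$ be a space of Lipschitz functions on $\mathbb T$, of dimension $m\ge2$, with projection $P$. Suppose that $0<\varepsilon\le\varepsilon_0$ and*
$$\|P\|\le1+\varepsilon,\qquad\|P1-1\|_\infty\le\varepsilon,\qquad\operatorname{Lip}(g)\le N\|g\|_\infty\quad(g\in V).$$
*Then $V$ has a basis $b_1,\dots,b_m$, with $\sum|b_i|\le1+\gamma$, for which the sets*
$$A_i=\{|b_i|>0.9\},\qquad D_i=\{0.15\le|b_i|\le0.9\},\qquad Z=\mathbb T\setminus\bigcup_iA_i$$
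*have the following properties, where $c_1=10^{-5}$.*

*(i) $|Z|\le91\varepsilon$ and $|D_i|\le900\varepsilon|A_i|$.*

*(ii) $|A_i|\ge c_1/(\varepsilon N)$. There are also pairwise disjoint open arcs $O_1,\dots,O_m$, each of length at least $c_1/(\varepsilon N)$, such that $O_i$ ends on the right with a subarc of length $1/(100N)$ on which $0.51\le|b_i|\le0.53$. We call this subarc the ramp of $b_i$.*

*(iii) If $g\in V$ and $\|g\|_\infty\le1+\gamma$, then $|g|$ oscillates by at most $0.31$ on each $A_i$.*

**Proof.** The kernel $K$ of $P$ satisfies $\int K^-(x,y)\,dy\le\varepsilon$ for every $x$. For small $\varepsilon_0$, Lemma A1 provides a basis with
$$\max_i|a_i|\le\Big\|\sum_ia_ib_i\Big\|_\infty\le(1+\gamma)\max_i|a_i|.\tag{8}$$
Thus $\sum|b_i|\le1+\gamma$, and the $A_i$ are disjoint. After changing signs, there are points $x_i$ with $b_i(x_i)\ge1$. Then $\sum_j|b_j(x_i)-\mathbb 1_{i=j}|\le\gamma$, and (8) gives
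$$\|g\|_\infty\le2\max_i|g(x_i)|\qquad(g\in V).\tag{9}$$

(i) Put $F=\sum b_i^2$ and $v=PF-F$. Applying $P$ to the function $F-2b_i+1$, which takes values in $[0,5]$, gives $PF(x_i)\ge1-6\varepsilon$. Also $PF\le(1+\gamma)^3$. Hence $|P(F-1)(x_i)|\le7\gamma$, and (9) gives $PF\ge1-15\gamma$ everywhere. On $Z$ we have $F\le0.9(1+\gamma)$, so $v\ge0.09$ there.

At every point, $v\le2$ and
$$v(x)=\int K(x,y)\sum_i(b_i(y)-b_i(x))^2\,dy+F(x)(1-P1(x))\ge-6\varepsilon.$$
Since $Pv=0$,
$$0.09\int_ZK^+(x,y)\,dy-6\varepsilon(1+\varepsilon)\le\int K^+(x,y)v(y)\,dy=\int K^-(x,y)v(y)\,dy\le2\varepsilon.$$
Therefore $\int_Z|K(x,y)|\,dy\le90\varepsilon$ for every $x$. By the symmetry of $K$,
$$\int_Z|Pg|\le90\varepsilon\|g\|_1\qquad(g\in L^1).\tag{10}$$
Taking $g=1$ proves the bound on $|Z|$.

Next,
$$1\le Pb_j(x_j)\le(1+\gamma)(1+\varepsilon)-0.1\int_{\mathbb T\setminus A_j}|K(x_j,y)|\,dy,$$
so the last integral is at most $21\gamma$. Consequently, $|P\mathbb 1_{A_i}(x_j)-b_i(x_j)|\le23\gamma$ for all $i,j$. By (9), $\|P\mathbb 1_{A_i}-b_i\|_\infty\le46\gamma$. Thus $|P\mathbb 1_{A_i}|\ge0.1$ on $D_i$. Since $D_i\subset Z$, (10) proves the bound on $|D_i|$.

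(ii) The open sets $\{|b_i|>0.51\}$ are nonempty and pairwise disjoint. As $m\ge2$, their components are proper arcs. Consider a component that meets $A_i$. At its right endpoint, $|b_i|=0.51$. Since $\operatorname{Lip}(b_i)\le2N$, it ends with a subarc of length $1/(100N)$ on which $0.51\le|b_i|\le0.53$.

These subarcs are disjoint subsets of $D_i$. By (i), the number $q$ of such components satisfies
$$1\le q\le10^5\varepsilon N|A_i|.$$
The components cover $A_i$, so the longest has length at least $|A_i|/q$. This proves both assertions.

(iii) Write $g=\sum a_jb_j$, so that $|a_j|\le1+\gamma$. On $A_i$, the oscillation of $|b_i|$ and the sum $\sum_{j\ne i}|b_j|$ are both at most $0.1+\gamma$. The oscillation of $|g|$ is therefore at most $3(0.1+\gamma)(1+\gamma)<0.31$. □

**Proof of Theorem 2(i).** Put $\varepsilon=10^{-6}(\log\rho)/\rho$, and suppose that $\limsup\Lambda_m<1+\varepsilon$. For large $\rho$, we have $\varepsilon\le\min\{\varepsilon_0,\rho^{-3/4}\}$. By (A.1) and (A.2), there is $m_0\ge2$ such that Lemma 5 applies to every $V_m$ with $m\ge m_0$, taking $N=\rho m$.

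Consider the levels
$$m_t=8^tm_0,\qquad0\le t\le t_*:=\Big\lfloor\frac{\log\rho}{4\log8}\Big\rfloor,$$
so that $m_{t_*}/m_0\le\rho^{1/4}$. A superscript $t$ denotes the objects given by Lemma 5 for $V_{m_t}$. Call the ramp of $b_a^t$ *good* if $|A_a^t|\le2/m_t$. Since the sets $A_a^t$ are disjoint, level $t$ has at least $m_t/2$ good ramps.

*Step 1: every good ramp lies in $Z^{t_*}$.* Suppose that a point of the good ramp of $b_a^t$ belongs to some $A_j^{t_*}$. The spaces are nested, so $b_a^t\in V_{m_{t_*}}$. By Lemma 5(iii), $0.2\le|b_a^t|\le0.84$ throughout $A_j^{t_*}$. Hence $A_j^{t_*}\subset D_a^t$, and
$$\frac{c_1}{\varepsilon\rho m_{t_*}}\le|A_j^{t_*}|\le|D_a^t|\le\frac{1800\varepsilon}{m_t}.$$
This gives $c_1\le1800\varepsilon^2\rho^{5/4}\le1800\rho^{-1/4}$, which is false for large $\rho$.

*Step 2: each level contributes new ramps.* The ramps at level $t$ are the right ends of disjoint arcs of length at least $c_1/(\varepsilon\rho m_t)$. For large $\rho$, their mutual distances are therefore at least
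$$\frac{c_1/\varepsilon-1/100}{\rho m_t}>\frac{\rho^{1/4}}{100\rho m_t}.$$
The right side is at least the length of any ramp from an earlier level. Each earlier ramp thus meets at most one ramp at level $t$.

There are fewer than $m_t/7$ earlier ramps. So at least $m_t/2-m_t/7>m_t/3$ good ramps at level $t$ are disjoint from all earlier ramps. Their total length is at least $1/(300\rho)$.

Summing over the levels and using Step 1, we obtain
$$91\varepsilon\ge|Z^{t_*}|\ge\frac{t_*+1}{300\rho}\ge\frac{\log\rho}{2700\rho}.$$
This contradicts the choice of $\varepsilon$. □

**Proof of Corollary 1.** Combine Theorem 2(ii) with Theorem 2(i), applied with $2\pi\rho$ in place of $\rho$. □

**Proof of Proposition 1.** For the upper bound, apply Lemma 4(i) to the division of $\mathbb T$ into $m$ equal tiles, with $\theta=2/\rho$. For the lower bound, suppose that the norm is at most $1+\varepsilon$, where $0<\varepsilon\le\varepsilon_0$. Lemma 5(ii), with $N=2\pi\rho m$, gives $1\ge\sum|A_i|\ge c_1/(2\pi\rho\varepsilon)$. □

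### 6.5. The Statistical Application

**Proof of Corollary 2.** Implicit constants in this proof may depend on the model, the basis and $k$. Write $\delta_m(\mathbf x,\mathbf y)=\prod_jK_m(x_j,y_j)$.

We have $\int K_m(x,y)^2\mu(dy)=K_m(x,x)\le s_m$. Hence each of the three *U*-kernels
$$\varphi(\mathbf Y)\delta_m(\mathbf x,\mathbf X),\qquad\delta_m(\mathbf x,\mathbf X),\qquad\delta_m^-(\mathbf x,\mathbf X)$$
has supremum and second moment $O(s_m^k)$. Their Lipschitz constants in $\mathbf x$ are bounded by a power of $n$. There is thus a net in $S^k$ of polynomial size on which the three statistics and their means are approximated within $1/n$. Apply Lemma A2 at the net points, with deviation a sufficiently large multiple of $\sqrt{s_m^k\log n/n}$. All three statistics then differ from their means by $O_{a.co}(\sqrt{s_m^k\log n/n})$, uniformly on $S^k$.

The first two means are $P_m^{\otimes k}(r^{(k)}f^{\otimes k})$ and $P_m^{\otimes k}(f^{\otimes k})$. In case (i), property (1) and the boundedness of $\Lambda_m$ show that they converge uniformly on $S^k$ to $r^{(k)}f^{\otimes k}$ and $f^{\otimes k}$.

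In case (ii), $P_m^{\otimes k}$ has norm at most $2^k$ and fixes polynomials of degree at most $c\varepsilon^4m$ in each variable. Jackson's theorem gives errors $O(m^{-\alpha})$. The two polynomial inequalities in Lemma A3 give $s_m=O(m)$ and $L_m=O(m^2)$. Since $\inf_Sf>0$, taking ratios proves (i) and (ii).

Finally, $\delta_m(\mathbf x,\cdot)$ has integral one, so the third mean is at most $\frac12(\Lambda_m^k-1)\|f\|_\infty^k$. Dividing the third statistic by $u_n(1,\mathbf x)$ proves (iii). □

## Appendix A

**Lemma A1** (Zippin [17]). *For every $\gamma>0$, there is $\varepsilon_0>0$ such that, for every $m$, each $m$-dimensional $\mathcal P_{1+\varepsilon_0}$ space has Banach–Mazur distance less than $1+\gamma$ from $\ell_\infty^m$.*

Here a $\mathcal P_\lambda$ space is one that is complemented, with norm at most $\lambda$, in every Banach space containing it. Since $L^\infty(\mathbb T)$ is a $\mathcal P_1$ space, the range of a projection of norm at most $\lambda$ on it is a $\mathcal P_\lambda$ space.

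**Lemma A2** (Hoeffding [18]). *Let $u_n$ be a U-statistic of order $k$, based on $n$ independent identically distributed observations. If its kernel has variance at most $\sigma^2$ and differs from its mean by at most $b$, then, for $t>0$,*
$$\mathbb P(|u_n-\mathbb Eu_n|\ge t)\le2\exp\Big(-\frac{\lfloor n/k\rfloor t^2}{2\sigma^2+2bt/3}\Big).$$

**Lemma A3** (classical; see [19]). *Let $\nu\ge1$ be an integer.*

- *For $g\in\mathcal T_\nu$ and $1\le p\le\infty$, $\|g'\|_p\le2\pi\nu\|g\|_p$ (Bernstein), and $\|g\|_\infty\le(2\nu+1)\|g\|_1$.*
- *The de la Vallée Poussin convolution operator fixes $\mathcal T_\nu$, has range in $\mathcal T_{2\nu}$, and has norm at most $3$ on $L^1$ and $L^\infty$.*
- *Every function in $C^\alpha(\mathbb T^k)$ is within $O(\nu^{-\alpha})$, uniformly, of a trigonometric polynomial of degree at most $\nu$ in each variable (Jackson).*
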